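# Conditioning can replace size in dictionary identifiability, at an exponential price for codes in general position

Claude

*Autonomous unpublished manuscript*

**Abstract.** Garfinkle and Hillar showed that a dictionary satisfying the spark condition is stably determined by $k$-sparse samples, provided that the number $m'$ of columns in the learned dictionary is bounded. Their guarantee uses about $k\binom{m'}{k}$ codes in general linear position on each of a few supports. We remove the bound on size and assume instead that the learned dictionary has condition number at most $\kappa$ on $2k$-sparse vectors. Then $(2\kappa)^{O(k)}$ codes per support suffice for stable recovery, whatever the two dictionary sizes and the ambient dimension. For $\kappa\ge2$ and large $k$ this exponent is optimal up to a constant factor. Indeed, in high enough dimension, a well-conditioned dictionary sharing no column with the true one can fit exponentially many codes exactly. By contrast, $O(\kappa^4k^8)$ codes per support suffice without noise if they are designed to have many linear dependencies. The upper bound rests on a fact about sparse approximation: in a dictionary of condition number at most $\kappa$, all vectors of a $d$-dimensional subspace have near-optimal supports in one list of length $(2\kappa)^{O(d+k)}$.

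## I. Introduction

Dictionary learning models data as noisy copies of vectors $A\mathbf a_1,\dots,A\mathbf a_N$. The dictionary $A\in\mathbb R^{n\times m}$ is unknown, and each code $\mathbf a_i$ is *$k$-sparse*, meaning that it has at most $k$ nonzero entries. A learner returns $B\in\mathbb R^{n\times m'}$ and $k$-sparse $\mathbf b_i$ with
$$\|A\mathbf a_i-B\mathbf b_i\|\le\varepsilon,\qquad i=1,\dots,N. \tag{1}$$
We ask when (1) forces the columns of $A$ to appear, up to scale and a small error, among those of $B$.

For $\varepsilon=0$ and $m'=m$, this was answered in [1], [2] under the *spark condition*, which says that any $2k$ columns of $A$ are linearly independent. Garfinkle and Hillar [3] added noise and allowed $m'>m$. In the preprint version of their work (Thm. 3 and Lem. 6 there), all of $A$ is recovered if $B$ also satisfies the spark condition and each cyclic interval of length $k$ supports $(k-1)\binom{m'}{k}+1$ codes in general linear position. That theorem makes two demands of $B$. Its size controls the number of samples, and its conditioning controls the stability constant.

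Some restriction on $B$ is needed, since a learner could take the data themselves as columns. That choice, however, violates the spark condition as soon as $k+1$ samples share a support. This suggests the following question.

**Problem 1.** *How many samples identify $A$ against all well-conditioned dictionaries $B$, of any size?*

For codes in general linear position, we show that the answer is $\kappa^{\Theta(k)}$ per support, where $\kappa\ge2$ bounds the condition numbers and $k$ is large (Thms. 1 and 2, Cor. 1). So the binomial coefficient in [3] can be removed, but exponential growth in $k$ cannot. In high dimension it persists for random codes, even when both dictionaries are near-isometries (Cor. 2). It disappears for suitable noiseless codes that are far from general position (Thm. 3).

Polynomial sample bounds are known when the learned dictionary has the correct size, for instance for complete dictionaries [4], [5] and for restricted isometries with random coefficients [6]. Nelson, Karaletsos and Locatello [7] compare two near-isometric dictionaries of equal size on infinite data.

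The closest recent work is that of Peng, Kleinberg and Garg [8]. Under a lower restricted isometry bound, they recover columns from the population loss with constants independent of the dictionary sizes. They use the fact that nearby signals have similar supports, and they iterate it to find a ball on which one support is used. That idea is a precursor of our Main Lemma. Their recovery theorem concerns distributions rather than finite samples, and its statement leaves the dependence on $k$ unspecified. To our knowledge, neither the size-free bound $(2\kappa)^{O(k)}$ nor a matching lower bound has appeared before.

Sec. II states the results. Sec. III derives Thm. 1 from the Main Lemma, which is proved in Appendix A. Appendix B contains the remaining proofs.

## II. Results

Norms are Euclidean unless marked otherwise. For a matrix $M$, we write $M_j$ for a column and $\mathcal M_S$ for the span of the columns indexed by $S$. For a vector $u$, we write $u_S$ for $u$ with its entries outside $S$ set to zero.

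Throughout, $2\le k<m$, and $\mathcal H$ is the set of the $m$ intervals of length $k$ in a cyclic order on $[m]$. The $k$ intervals containing $j$ intersect in $\{j\}$. Vectors supported on $S\in\mathcal H$ are in *general linear position* if any $k$ of them are linearly independent.

**Definition 1.** Let $L(M)$ and $U(M)$ be the minimum and maximum of $\|Mu\|$ over unit $2k$-sparse $u$. The *condition number* of $M$ is $\kappa(M)=U(M)/L(M)$. We call $M$ a *$\delta$-isometry* if $1-\delta\le L(M)^2\le U(M)^2\le1+\delta$.

Thus $\kappa(M)$ is finite exactly when $M$ satisfies the spark condition. The constants $c,c_0,c_1,c_2,k_0$ below, and those implied by $O(\cdot)$, are absolute.

**Theorem 1.** *Let $\kappa\ge1$, and let $A$ satisfy the spark condition. Suppose that for each $S\in\mathcal H$ the codes include a set of at least $(2\kappa)^{c_1k}$ vectors supported on $S$ in general linear position. Let $\lambda>0$ be the least singular value of any matrix formed from $k$ vectors $A\mathbf a_i$ with codes in one such set. Put $\kappa_*=\max(\kappa,\kappa(A))$.*

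*If $B$ has any number of columns, $\kappa(B)\le\kappa$, and (1) holds with $\varepsilon<\lambda/(18k\kappa_*^2)$, then there are an injection $\pi:[m]\to[m']$ and scalars $\omega_j\ne0$ such that*
$$\|A_j-\omega_jB_{\pi(j)}\|\le\frac{6k\kappa}{\lambda}\|A_j\|\,\varepsilon\qquad\text{for all }j\in[m]. \tag{2}$$

The codes are recovered as well. Let $\tilde{\mathbf b}_i=\sum_j\mathbf a_i(j)\,\omega_je_{\pi(j)}$. Applying $B$ to the $2k$-sparse vector $\mathbf b_i-\tilde{\mathbf b}_i$ gives
$$L(B)\,\|\mathbf b_i-\tilde{\mathbf b}_i\|\le\Big(1+\frac{6k\kappa}{\lambda}\|\mathbf a_i\|_1\max_j\|A_j\|\Big)\varepsilon .$$

The next theorem limits how far Thm. 1 can be improved. Call nonzero codes *$\gamma$-separated* if the angle between any two of them has sine at least $\gamma$. Call $B$ a *decoy* if it satisfies (1) with $\varepsilon=0$, and yet the line through each of its columns makes an angle of at least $30^\circ$ with every column of $A$.

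**Theorem 2.** *Let $0<\delta\le1/9$ and $0<\gamma\le1$. Let $A$ satisfy the spark condition, and let $\mathbf a_1,\dots,\mathbf a_N$ be $k$-sparse and $\gamma$-separated. If*
$$n\ge c_2\,\delta^{-2}\big(k\log(2N)+\log m\big), \tag{3}$$
*then there is a decoy $B\in\mathbb R^{n\times kN}$ with $\kappa(B)\le11\kappa(A)/\gamma$. If in addition $A$ is a $\delta$-isometry and $\gamma^2\ge1-\delta^2$, then $B$ is a $6\delta$-isometry.*

Any finite set of codes is $\gamma$-separated for some $\gamma>0$ once zero vectors and parallel duplicates are removed. Hence, in large enough dimension, the spark condition on $B$ alone can never replace the bound on its size.

Let $M(k,\kappa)$ be the least $M$ with the following property, for all $n,m,m'$ and all $A,B$ with condition numbers at most $\kappa$. Whenever each $S\in\mathcal H$ supports $M$ codes in general linear position and (1) holds with $\varepsilon=0$, every column of $A$ is parallel to a column of $B$.

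**Corollary 1.** *For all $\kappa\ge2$ and $k\ge k_0$,*
$$\kappa^{ck}\le M(k,\kappa)\le\kappa^{2c_1k}.$$
*Moreover, $M(k,\kappa)>(\kappa/11)^{k-1}/(2k)$ for all $k\ge2$ and $\kappa\ge11$.*

Decoys also exist for typical data.

**Corollary 2.** *Let $A$ be a $\delta$-isometry with $0<\delta\le1/9$, and assume (3). In each of the following models, with probability at least $1/2$, some $6\delta$-isometry is a decoy.*

*(a) Each $S\in\mathcal H$ supports $M\le e^{\delta^2(k-1)/4}/\sqrt{2km}$ codes, whose entries on $S$ are independent standard Gaussians.*

*(b) We have $m\ge4ek/\delta$, and there are $N\le(\delta m/4ek)^{\delta k/8}$ independent codes with uniformly random supports of size $k$ and nonzero entries of magnitude in $[1,2]$.*

Finally, the exponential cost belongs to general position and not to Problem 1 itself.

**Theorem 3.** *For each $\kappa\ge1$ there are $N=O(m\kappa^4k^8)$ explicit $k$-sparse integer codes with the following property. If $A$ satisfies the spark condition, $B$ has any number of columns, $\kappa(B)\le\kappa$, and (1) holds with $\varepsilon=0$, then the columns of $A$ are multiples of distinct columns of $B$.*

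## III. Proof of Theorem 1

The arguments in [2], [3] distribute samples among all $\binom{m'}{k}$ supports of $B$. We show that far fewer supports matter. Define the error of best $k$-term approximation,
$$\sigma(x)=\min_{|T|\le k}\operatorname{dist}(x,\mathcal B_T).$$

**Lemma 1 (Main Lemma).** *Let $\kappa(B)\le\kappa$, let $V\subseteq\mathbb R^n$ be a subspace of dimension $d$, and let $0<\theta\le1$. There is a list $\mathcal T$ of at most $(2\kappa)^{c_0(d+k)}\theta^{-d}$ sets, each of size at most $k$, such that*
$$\min_{T\in\mathcal T}\operatorname{dist}(x,\mathcal B_T)\le(1+\theta)\,\sigma(x)\qquad\text{for all }x\in V.$$

The error here is relative, so a net of $V$ does not give the lemma. In particular, the exactly $k$-sparse vectors of $V$ have only $(2\kappa)^{O(d+k)}$ distinct supports, however small their coefficients may be.

We also need to pass from subspaces to columns. The following is a variant of Lem. 6 in the preprint version of [3], with condition numbers in place of Friedrichs angles.

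**Lemma 2.** *Let $\kappa(B)\le\kappa$, $\kappa_*=\max(\kappa,\kappa(A))<\infty$ and $0\le\eta<1/(9\sqrt k\,\kappa_*^2)$. Suppose that each $S\in\mathcal H$ has a set $T_S$ of size at most $k$ with $\operatorname{dist}(y,\mathcal B_{T_S})\le\eta\|y\|$ for all $y\in\mathcal A_S$. Then there are an injection $\pi$ and scalars $\omega_j\neq0$ with $\|A_j-\omega_jB_{\pi(j)}\|\le3\kappa\sqrt k\,\eta\|A_j\|$.*

*Proof.* We use two standard facts about principal angles. If every unit vector of a subspace $X$ is within $\eta<1$ of a subspace $Y$, then $\dim X\le\dim Y$. If the dimensions agree, the same estimate holds with $X$ and $Y$ exchanged. Thus $|T_S|=k$, and the unit vectors of $\mathcal B_{T_S}$ are within $\eta$ of $\mathcal A_S$.

Next, let $M$ satisfy the spark condition, and let $y$ be within $\eta$ of each of $\mathcal M_{S_1},\dots,\mathcal M_{S_k}$, where $|S_i|\le k$. Then
$$\operatorname{dist}(y,\mathcal M_{S_1\cap\dots\cap S_k})\le3\kappa(M)\sqrt k\,\eta. \tag{4}$$
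To see this, scale $M$ so that $L(M)=1$, and choose $u_i$ supported on $S_i$ with $\|y-Mu_i\|\le\eta$. Then $\|(u_1)_{S_i^c}\|\le\|u_1-u_i\|\le2\eta$. So the part of $u_1$ outside $\bigcap S_i$ has norm at most $2\sqrt k\eta$, which gives (4).

Fix $j$ and let $I=\bigcap_{S\ni j}T_S$. By (4) for $B$, the vector $A_j/\|A_j\|$ is within $3\kappa\sqrt k\eta<1$ of $\mathcal B_I$, so $I\ne\emptyset$. By (4) for $A$, each unit vector of $\mathcal B_I$ is within $\eta'=3\kappa(A)\sqrt k\eta<1/(3\kappa(A))$ of the line through $A_j$, so $|I|\le1$. Writing $I=\{\pi(j)\}$ gives the stated estimate, and $\omega_j\ne0$ because the relative error is less than $1$.

If $\pi(i)=\pi(j)$ with $i\ne j$, then one unit vector is within $\eta'$ of both $\alpha A_i$ and $\beta A_j$ for some $\alpha,\beta$. This gives
$$2\eta'\ge\|\alpha A_i-\beta A_j\|\ge\frac{\|\alpha A_i\|}{\kappa(A)}\ge\frac{1-\eta'}{\kappa(A)},$$
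which contradicts the bound on $\eta'$. ∎

*Proof of Thm. 1.* Fix $S\in\mathcal H$ and apply Lem. 1 with $V=\mathcal A_S$ and $\theta=1$. By (1), each $A\mathbf a_i\in V$ is within $2\varepsilon$ of $\mathcal B_T$ for some $T\in\mathcal T$. With $c_1=2c_0+1$, the set of codes in general position on $S$ has more than $(k-1)|\mathcal T|$ members. So $k$ of them share one $T=T_S$.

Any $y\in\mathcal A_S$ is a combination of the corresponding $k$ data vectors, with coefficients of $\ell_1$-norm at most $\sqrt k\|y\|/\lambda$. Hence Lem. 2 applies with $\eta=2\sqrt k\varepsilon/\lambda$, and (2) follows. ∎

## IV. Discussion

In identifiability guarantees for dictionary learning, a bound on the condition number of the learned dictionary can stand in for a bound on its size. Thm. 1 needs fewer samples than [3] once $m'/k$ exceeds a fixed power of $2\kappa$. It also covers the class in [8]: unit columns and $L(B)\ge\gamma$ give $\kappa(B)\le\sqrt{2k}/\gamma$. Cor. 2 shows the limits of this exchange. Enforcing a restricted isometry property on an arbitrarily wide model does not keep it from memorizing exponentially many random samples in high dimension.

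Several questions remain. Our constant $c_1$ is large, and we do not know whether the true exponent of $\kappa$ in $M(k,\kappa)$ is $k-1$. The decoys behind Cor. 1 use dimension of order $k\log m+k^2\log\kappa$, and fewer samples may suffice in lower dimension. As in [3], the quantity $\lambda$ can be very small. Lastly, Thm. 3 is proved only for noiseless data, and none of our arguments gives an efficient algorithm.

## Appendix A: Counting supports near a subspace

Here we prove Lem. 1. A net of $V$ reveals the largest coefficients of a code at a cost of $(2\kappa)^{O(d)}$ choices. The other coefficients may lie on as many as $k$ smaller scales, and we cannot pay this cost at every scale. Instead we explore all scales inside one random set of columns and show that few false leads appear in total.

The exploration follows the container method of [9] and the counting of lattice animals by percolation [10]. Lem. 4 is a sphere-packing argument in the spirit of the Hamming bound, and Lem. 5 is a chaining argument.

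Scale $B$ so that
$$\|u\|\le\|Bu\|\le\kappa\|u\|\qquad\text{for all $2k$-sparse }u.$$
Put $D=d+2k$ and $K=11\kappa$. We repeatedly use the volume bound: a ball of radius $R$ in dimension $D$ contains at most $(1+2R/\rho)^D$ points at mutual distances greater than $\rho$.

**Lemma 3.** *Let $E\subseteq\mathbb R^n$ be a subspace with $\dim E\le D$, and let $R,\rho>0$. There is a family of at most $(1+2\kappa R/\rho)^D$ sets of size at most $k$ with this property: every $k$-sparse $w$ with $\|w\|\le R$ and $\operatorname{dist}(Bw,E)\le\rho$ has $\|w_{S^c}\|\le3\rho$ for some $S$ in the family.*

*Proof.* Take a maximal collection of such vectors at mutual distances greater than $3\rho$. The projections of their images onto $E$ have norm at most $\kappa R$ and mutual distances greater than $\rho$. Their supports form the required family. ∎

Sparser vectors are much cheaper to cover, because many of them can be added together.

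**Lemma 4.** *Let $\dim E\le D$, let $1\le s\le k$ be an integer, and let $0<\gamma\le1$ and $\epsilon=(\gamma/27)^3$. There is a family of at most*
$$(ek/s)^s(2\kappa/\gamma)^{O(Ds/k)}$$
*sets with this property: every $s$-sparse $u$ with $\|u\|\le1$ and $\operatorname{dist}(Bu,E)\le\epsilon$ has $\|u_{Q^c}\|\le\gamma$ for some $Q\subseteq\operatorname{supp}u$ in the family.*

*Proof.* Let $\mathcal U$ be the set of these vectors $u$. Put $t=\lfloor k/s\rfloor\ge k/(2s)$ and $\eta=\epsilon^{2/3}$. Let $\mathcal S$ be the family of Lem. 3 for $R=2\sqrt t$ and $\rho=2\epsilon\sqrt t$, so that $|\mathcal S|\le(1+2\kappa/\epsilon)^D$. Say that $S$ *captures* $u$ if $\|u_{S^c}\|\le\gamma/3$.

We claim that for any $u_1,\dots,u_t\in\mathcal U$, some $S\in\mathcal S$ captures at least half of them. Let $W=\sum g_iu_i$ with independent standard Gaussians $g_i$. Then $W$ is $k$-sparse, and $W(a)$ is Gaussian with variance $v_a=\sum_iu_i(a)^2$. The three quantities
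$$\|W\|^2,\qquad\operatorname{dist}(BW,E)^2,\qquad\sum_av_a\mathbf 1\{W(a)^2\le\eta^2v_a\}$$
have expectations at most $t$, $\epsilon^2t$ and $\eta t$. By Markov's inequality, some outcome keeps all three within four times these bounds. For that outcome there is $S\in\mathcal S$ with $\|W_{S^c}\|^2\le36\epsilon^2t$. Hence
$$\sum_i\|(u_i)_{S^c}\|^2=\sum_{a\notin S}v_a\le4\eta t+\frac{36\epsilon^2t}{\eta^2}=40\eta t.$$
Since $80\eta\le(\gamma/3)^2$, the claim follows.

Now let $\mathcal P\subseteq\mathcal U$ be maximal with mutual distances greater than $\gamma$. The members of $\mathcal P$ captured by a fixed $S$ have $s$-sparse restrictions to $S$ at mutual distances greater than $\gamma/3$. There are therefore at most $P=\binom ks(1+6/\gamma)^s$ of them. Counting $t$-tuples from $\mathcal P$, with $h=\lceil t/2\rceil$, gives
$$|\mathcal P|^t\le|\mathcal S|\,2^tP^h|\mathcal P|^{t-h}.$$
Thus $|\mathcal P|\le4P|\mathcal S|^{2/t}\le4P(1+2\kappa/\epsilon)^{4Ds/k}$.

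Take for the family all subsets of supports of members of $\mathcal P$. It has the required property by maximality, and the required size because $Ds/k\ge s$. ∎

For real $\ell\ge0$, let $\tau_\ell(w)$ be the norm of $w$ after its $\lfloor\ell\rfloor$ entries of largest magnitude are deleted.

**Definition 2.** A vector $w$ is *$(s,r)$-tame* if $\tau_{s/2^i}(w)\le K^ir$ for all integers $i\ge0$.

Tameness is preserved when $s$ or $r$ increases. If the vectors $w_j$ have disjoint supports and are $(s_j,r_j)$-tame, then $\sum\pm w_j$ is $\big(\sum s_j,(\sum r_j^2)^{1/2}\big)$-tame. This holds because $\sum\lfloor s_j/2^i\rfloor\le\lfloor\sum s_j/2^i\rfloor$.

**Lemma 5.** *There is a number $\Lambda_1=(2\kappa)^{O(D)}$ such that each subspace $E$ with $\dim E\le d+k$ has a family $\mathcal Q(E)$ of at most $\Lambda_1$ sets with the following property. If $r>0$ and $w$ is $k$-sparse and $(k,r)$-tame with $\operatorname{dist}(Bw,E)\le2\kappa r$, then $\|w_{Q^c}\|\le6\kappa r$ for some $Q\in\mathcal Q(E)$ contained in $\operatorname{supp}w$.*

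*Proof.* By scaling we may take $r=1$. Put $\gamma=1/(2K)$, $\epsilon=(\gamma/27)^3$ and $R_i=K^i/\epsilon$. Let $I$ be the least integer with $2^I>k$. We construct sets $Q_I\subseteq\dots\subseteq Q_0\subseteq\operatorname{supp}w$ with $\|w_{Q_i^c}\|\le R_i$. Since $\|w\|\le K^I$, we may start with $Q_I=\emptyset$.

Given $Q_{i+1}$, let $u$ consist of the $s_i=\lfloor k/2^i\rfloor$ largest entries of $w_{Q_{i+1}^c}$. The remaining entries of that vector have norm at most $K^i$. The subspace $E'=E+\mathcal B_{Q_{i+1}}$ has dimension at most $D$, and
$$\|u\|\le R_{i+1},\qquad\operatorname{dist}(Bu,E')\le2\kappa+\kappa K^i\le\epsilon R_{i+1}.$$
Apply Lem. 4 to $u/R_{i+1}$ and $E'$, and add the resulting set to $Q_{i+1}$ to form $Q_i$. Then
$$\|w_{Q_i^c}\|\le\gamma R_{i+1}+K^i\le R_i.$$

Finally, apply Lem. 3 to $w_{Q_0^c}$ and $E+\mathcal B_{Q_0}$, with $R=1/\epsilon$ and $\rho=2\kappa$. Intersect the resulting set with $\operatorname{supp}w$ and add it to $Q_0$. This gives $Q$ with $\|w_{Q^c}\|\le6\kappa$.

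At each step, the family from which we choose depends only on $E$, the step and the set already built. The number of possible outcomes is therefore at most
$$2^k(1+1/\epsilon)^D\prod_{i<I}(ek/s_i)^{s_i}(2\kappa)^{O(Ds_i/k)}.$$
This is $(2\kappa)^{O(D)}$, since $\sum s_i\le2k$ and $\sum s_i\log(ek/s_i)=O(k)$. ∎

**Definition 3.** A vector $w$ with $1\le s=|\operatorname{supp}w|\le k$ is a *seed* for $E$ if it is $(s,\sqrt s)$-tame and
$$\tau_{s/2}(w)\ge10\kappa\sqrt s,\qquad\operatorname{dist}(Bw,E)\le2\kappa\sqrt s.$$

A seed for $E$ is also a seed for every larger subspace. The next lemma says that a sparse vector near $E$ either contains a seed or can be located in a single step.

**Lemma 6.** *Let $\dim E\le d+k$, and let $u$ be $k$-sparse with $\operatorname{dist}(Bu,E)\le\sigma$. If no seed for $E$ is supported in $\operatorname{supp}u$, then $\|u_{Q^c}\|\le6\sigma$ for some $Q\in\mathcal Q(E)$ contained in $\operatorname{supp}u$.*

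*Proof.* Lem. 5 applied to $w=0$ shows that $\emptyset\in\mathcal Q(E)$, so we may assume $u\ne0$. Let $s$ be the least positive integer with $K\tau_s(u)\le\tau_{s/2}(u)$. Then $s\le|\operatorname{supp}u|$, and so $r=\tau_{s/2}(u)/K$ is positive. By minimality, $\tau_{\ell/2}(u)\le K\tau_\ell(u)$ for all integers $0\le\ell<s$. It follows by induction on $i$ that $u$ is $(s,r)$-tame.

Let $w$ consist of the $s$ largest entries of $u$. Then $w$ is $(s,r)$-tame, and $\|u-w\|\le r$. Therefore
$$\tau_{s/2}(w)\ge(K-1)r\ge10\kappa r,\qquad\operatorname{dist}(Bw,E)\le\sigma+\kappa r.$$
If $\sigma\le\kappa r$, then $\sqrt s\,w/r$ would be a seed. Hence $\sigma>\kappa r$, so $u$ is $(k,\sigma/\kappa)$-tame and Lem. 5 applies. ∎

For $C\subseteq[m']$, write $E_C=V+\mathcal B_C$. We now come to the exploration.

**Lemma 7.** *There are a number $\Lambda_2=(2\kappa)^{O(D)}$ and a random family $\mathcal L$ of at most $\Lambda_2$ sets of size at most $k$ with the following property. For each $T$ with $|T|\le k$, with probability at least $1/\Lambda_2$, the family contains a set $C\subseteq T$ such that no seed for $E_C$ is supported in $T\setminus C$.*

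*Proof.* Define $p$ by $p^{k/10}=1/(2\Lambda_1)$, and let $\Gamma$ contain each index of $[m']$ independently with probability $p$. Fix an order on the subsets of $[m']$.

Given $\Gamma$ and $T$, start with $C=\emptyset$ and repeat the following step as long as possible:

- Among the supports of seeds for $E_C$ that consist of uninspected indices of $\Gamma$, take the first.
- *Inspect* each of its indices by asking whether it belongs to $T$, and add to $C$ those that do.

For fixed $\Gamma$, the run is determined by the answers. So, as $T$ varies, at most $2^{20k}$ final sets $C$ arise from runs with at most $20k$ inspections. Let $\mathcal L$ consist of these sets.

Now fix $T$. If $T\subseteq\Gamma$, the indices of $T\setminus C$ are uninspected members of $\Gamma$ when the run ends, so the final $C$ has the required property. It remains to bound the number of inspections.

Suppose that more than $20k$ indices are inspected. The seeds used have disjoint supports in $\Gamma$, and all of them are seeds for $E_T$. Group them into batches of total support size in $(k/2,k]$, leaving over a total size of at most $k/2$. This is possible: each seed of size greater than $k/2$ forms its own batch, and the others are grouped greedily. There are at least $20$ batches, so the supports in some batch contain at most $k/20$ indices of $T$ altogether.

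Let $w_j$ be the seeds of that batch, with support sizes $s_j$, and let $s=\sum s_j$. Averaging over signs gives $W=\sum\pm w_j$ with $\operatorname{dist}(BW,E_T)\le2\kappa\sqrt s$. This vector is $k$-sparse and $(k,\sqrt s)$-tame. By Lem. 5 there is $Q\in\mathcal Q(E_T)$ with
$$Q\subseteq\operatorname{supp}W\subseteq\Gamma,\qquad\|W_{Q^c}\|^2\le36\kappa^2s.$$
A seed with at most half of its support in $Q$ contributes at least $100\kappa^2s_j$ to $\|W_{Q^c}\|^2$. Such seeds thus have total size at most $0.36s$. Consequently $|Q|\ge0.32s>0.16k$, and $|Q\setminus T|>k/10$.

A long run therefore implies the event $F$ that some $Q\in\mathcal Q(E_T)$ with $|Q\setminus T|>k/10$ has $Q\setminus T\subseteq\Gamma$. The family $\mathcal Q(E_T)$ does not depend on $\Gamma$, so $\Pr(F)\le\Lambda_1p^{k/10}=1/2$. Also, $F$ is independent of the event $T\subseteq\Gamma$. The probability of success is thus at least $p^k/2=(2\Lambda_1)^{-10}/2$. ∎

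*Proof of Lem. 1 (Main Lemma).* For each $x\in V$, fix a set $T(x)$ attaining $\sigma(x)$. Call $C$ an *anchor* for $x$ if
$$C\subseteq T(x)\qquad\text{and}\qquad\operatorname{dist}(x,\mathcal B_C)\le7\kappa\sigma(x).$$
Choose $z$ supported on $T(x)$ with $\|x-Bz\|=\sigma(x)$. Suppose that $C$ is as in Lem. 7 for $T=T(x)$. The vector $u=z_{C^c}$ has $\operatorname{dist}(Bu,E_C)\le\sigma(x)$, so Lem. 6 gives $Q\in\mathcal Q(E_C)$ inside $T(x)$ with $\|u_{Q^c}\|\le6\sigma(x)$. Then $C\cup Q$ is an anchor for $x$.

The random family $\{C\cup Q:C\in\mathcal L,\ Q\in\mathcal Q(E_C)\}$ has at most $\Lambda_1\Lambda_2$ members. We have shown that it contains an anchor for any given $x$ with probability at least $1/\Lambda_2$. By averaging, among any $J$ points of $V$, at least $J/(\Lambda_1\Lambda_2^2)$ have a common anchor.

Now choose $x_1,x_2,\dots\in V$, for as long as possible, so that
$$\operatorname{dist}(x_j,\mathcal B_{T(x_i)})>(1+\theta)\sigma(x_j)\qquad\text{for all }i<j. \tag{5}$$
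If the process stops, the sets $T(x_i)$ form the required list. It is enough to bound the number of these points that share an anchor $C$.

Let $\Pi$ be the orthogonal projection onto $\mathcal B_C^\perp$. By (5), only the earliest of these points can have $\Pi x_j=0$. For the others, put $y_j=\Pi x_j/\|\Pi x_j\|$. The function
$$f(y)=\min\{\operatorname{dist}(y,\mathcal B_T):T\supseteq C,\ |T|\le k\}$$
is $1$-Lipschitz, and
$$f(y_j)=\operatorname{dist}(y_j,\mathcal B_{T(x_j)})=\frac{\sigma(x_j)}{\|\Pi x_j\|}\ge\frac1{7\kappa}.$$
For $i<j$, (5) gives
$$(1+\theta)f(y_j)<\operatorname{dist}(y_j,\mathcal B_{T(x_i)})\le f(y_i)+\|y_i-y_j\|\le f(y_j)+2\|y_i-y_j\|.$$
So the $y_j$ are unit vectors of $\Pi V$ at mutual distances greater than $\theta/(14\kappa)$. The process therefore stops after at most $\Lambda_1\Lambda_2^2\big(1+(29\kappa/\theta)^d\big)$ steps. ∎

## Appendix B: Proofs of Thms. 2 & 3 and Cors. 1 & 2

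The decoy gives each sample a private block of $k$ columns that add up to a multiple of that sample.

*Proof of Thm. 2.* Let $Y$ have columns $y_i=A\mathbf a_i/\|A\mathbf a_i\|$, and let $\mu=\max_{i\ne j}|\langle y_i,y_j\rangle|$. Split $u\in\mathbb R^{kN}$ into blocks $u_i\in\mathbb R^k$, and write $u_i=\xi_i\mathbf 1/\sqrt k+v_i$ with $v_i\perp\mathbf 1$. Then $\|u\|^2=\|\xi\|^2+\|v\|^2$. Define
$$Bu=Y\xi+Gv,$$
where $G\in\mathbb R^{n\times kN}$ has independent Gaussian entries of mean zero and variance $1/n$. Taking $u=\mathbf 1/\sqrt k$ on block $i$ and zero elsewhere gives $Bu=y_i$. So $B$ fits every sample exactly.

We use the following bound [11, Thm. II.13]. The singular values of a $p\times q$ standard Gaussian matrix, $p\ge q$, lie within $\sqrt q+t$ of $\sqrt p$ with probability at least $1-2e^{-t^2/2}$.

Fix $j\in[m]$ and a set of $\min(2k,kN)$ coordinates. As $u$ ranges over the vectors supported there, $v$ ranges over a subspace of dimension at most $2k$. The vectors $Y\xi$, together with $A_j$, span a subspace $Z$ of dimension at most $2k+1$. Apply the bound with $t=\delta\sqrt n/10$ to $G$ restricted to the first subspace, and to the projection of this restriction onto $Z$. For $c_2$ large, with probability at least $1-4e^{-\delta^2n/200}$,
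$$\big|\|Gv\|^2-\|v\|^2\big|\le\tfrac\delta2\|v\|^2,\qquad|\langle y,Gv\rangle|\le\tfrac\delta2\|y\|\|v\|$$
for all such $v$ and all $y\in Z$. There are at most $m(2N)^{2k}$ choices of $j$ and the coordinates. By (3), some $G$ therefore satisfies, for all of these choices,
$$(1-\delta)(\|y\|^2+\|v\|^2)\le\|y+Gv\|^2\le(1+\delta)(\|y\|^2+\|v\|^2). \tag{6}$$

A column of $B$ has $\|Y\xi\|^2=1/k$ and $\|v\|^2=1-1/k$. By (6), its squared norm is at most $1+\delta$, and its squared distance from the line through $A_j$ is at least $(1-\delta)(1-1/k)$. The squared sine of the angle is thus at least $2/5$, so $B$ is a decoy.

For $2k$-sparse $u$, (6) shows that $\|Bu\|^2$ is within a factor $1\pm\delta$ of $F=\|Y\xi\|^2+\|v\|^2$. Since $\|\xi\|_1\le\|u\|_1/\sqrt k\le\sqrt2\|u\|$, we have
$$\big|F-\|u\|^2\big|\le\mu\|\xi\|_1^2\le2\mu\|u\|^2. \tag{7}$$
In particular, $F\le3\|u\|^2$.

For a lower bound on $F$, call a block *heavy* if it has more than $2k/3$ nonzero entries, and *light* otherwise. At most two blocks are heavy. A light block has $\xi_i^2\le\frac23\|u_i\|^2$, and hence $\|u_i\|^2\le3\|v_i\|^2$. Thus
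$$\|Y\xi_{\rm light}\|\le\|\xi_{\rm light}\|_1\le\sqrt2\|u_{\rm light}\|\le\sqrt{6F},$$
and so
$$(1-\mu)\|\xi_{\rm heavy}\|^2\le\|Y\xi_{\rm heavy}\|^2\le(1+\sqrt6)^2F\le12F.$$
It follows that $\|u\|^2\le3\|v\|^2+\|\xi_{\rm heavy}\|^2\le15F/(1-\mu)$.

The angle between any two of the $y_i$ has sine at least $\gamma/\kappa(A)$, so $1-\mu\ge\gamma^2/(2\kappa(A)^2)$. Altogether,
$$\kappa(B)^2\le\frac{1+\delta}{1-\delta}\cdot\frac{45}{1-\mu}\le\frac{121\,\kappa(A)^2}{\gamma^2}.$$

Finally, suppose that $A$ is a $\delta$-isometry and $\gamma^2\ge1-\delta^2$. Polarization gives $\mu\le2\delta/(1-\delta)$. By (6) and (7), $\|Bu\|^2/\|u\|^2$ then lies between $1-5\delta$ and $(1+\delta)(1+3\delta)/(1-\delta)\le1+6\delta$. ∎

*Proofs of Cors. 1 and 2.* Let $\mathbf a$ be uniform on the unit sphere of $\mathbb R^S$, and let $\ell$ be a line in $\mathbb R^m$. Then
$$\Pr\big(\operatorname{dist}(\mathbf a,\ell)<\gamma\big)\le\gamma^{k-1}. \tag{8}$$
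Indeed, projecting $\ell$ onto $\mathbb R^S$ can only decrease the distance, so we may assume $\ell\subseteq\mathbb R^S$. The squared distance then has density proportional to $t^{(k-3)/2}(1-t)^{-1/2}$ on $[0,1]$, and the substitution $t=\gamma^2t'$ gives (8).

An interval meets at most $2k-1$ intervals, and codes on disjoint intervals are orthogonal. By (8), we can therefore choose $\lfloor\gamma^{1-k}/(2k)\rfloor$ codes on each interval, one at a time, so that all are $\gamma$-separated. Keeping them in general linear position excludes only null sets.

Let $A$ have orthonormal columns and enough rows for (3). Thm. 2 with $\gamma=11/\kappa$ gives $M(k,\kappa)>(\kappa/11)^{k-1}/(2k)$. For $\kappa\ge121$ and large $k$, this is at least $\kappa^{ck}$. For $2\le\kappa\le121$, take $\delta=1/10$ and $\gamma^2=0.99$. The decoy then has $\kappa(B)\le2$, so $M(k,\kappa)>0.99^{-(k-1)/2}/(2k)$. This is again at least $\kappa^{ck}$ for small $c$ and large $k$. The upper bound in Cor. 1 follows from Thm. 1, after enlarging $c_1$ to absorb rounding.

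For Cor. 2, it suffices to show that the codes are $\sqrt{1-\delta^2}$-separated with probability at least $1/2$. In model (a), at most $kmM^2$ pairs of codes have intersecting supports. By (8), each such pair fails to be separated with probability at most $e^{-\delta^2(k-1)/2}$.

In model (b), codes with supports $S,S'$ have $|\cos|\le4|S\cap S'|/k$. With $t=\lceil\delta k/4\rceil$, a pair thus fails with probability at most
$$\binom kt\Big(\frac km\Big)^t\le\Big(\frac{4ek}{\delta m}\Big)^{\delta k/4}.$$
A union bound completes both cases. ∎

Thm. 3 uses the fact that only polynomially many supports can occur in a plane.

**Lemma 8.** *Let $\kappa(B)\le\kappa$. Suppose that a two-dimensional subspace $V$ contains $H\ge2\cdot10^5\kappa^4k^5$ pairwise non-parallel nonzero vectors $x_i=Bz_i$, with each $z_i$ $k$-sparse. Then $V\subseteq\mathcal B_T$ for some $T$ with $|T|\le k$.*

*Proof.* Scale $B$ so that $L(B)=1$. It suffices to find $k+2$ of the codes such that any three have at most $2k$ indices in the union of their supports. By the spark condition, such codes lie in a two-dimensional space. Each index in the union $T$ of their supports then occurs in at least $k+1$ of them. Hence $(k+1)|T|\le k(k+2)$, which gives $|T|\le k$.

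Let $q=\lfloor2k/3\rfloor$. If $k+2$ of the codes are $q$-sparse, we are done. Otherwise discard the $q$-sparse codes, and rescale the others so that $\tau_q(z_i)=1$. Relabel so that $x_1,x_2$ span a parallelogram of largest area. By Cramer's rule, $x_i=\alpha_ix_1+\beta_ix_2$ with $|\alpha_i|,|\beta_i|\le1$.

The vector $z_i-\alpha_iz_1-\beta_iz_2$ lies in the kernel of $B$. Split it as $h+g$, where $h$ comes from the $q$ largest entries of each of the three codes. Then $h$ is $2k$-sparse, $\|g\|\le3$, and $\|h\|\le\|Bh\|=\|Bg\|\le3\kappa$. Therefore
$$\|z_i-\alpha_iz_1-\beta_iz_2\|\le6\kappa.$$
Let $C_i=\{a:|\alpha_iz_1(a)+\beta_iz_2(a)|>6\kappa\}$. Then $C_i\subseteq\operatorname{supp}z_i$, and the entries of $z_i$ outside $C_i$ have magnitude at most $12\kappa$.

The set $C_i$ is determined by the position of $(\alpha_i,\beta_i)$ relative to at most $4k$ lines. An arrangement of $\ell$ lines has at most $2\ell^2+1$ faces, so $C_i$ takes at most $33k^2$ values.

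Fix one value $C$, and let $\Pi$ project orthogonally onto $\mathcal B_C^\perp$. The corresponding vectors $\Pi x_i$ lie in a disc of radius $12\kappa^2\sqrt k$. Cover it by $(49\kappa^2k)^2$ squares of side $1/(2\sqrt k)$. By the choice of $H$, some value $C$ and some square are shared by $k+2$ indices.

For two of these indices $i,j$, we have $\Pi(x_i-x_j)=B(z_i-z_j-w)$ for some $w$ supported on $C$. The vector $z_i-z_j-w$ is $2k$-sparse, so
$$\|(z_i-z_j)_{C^c}\|\le\|\Pi(x_i-x_j)\|<1/\sqrt k.$$
Since $\tau_q(z_i)=1$, the $q+1$ largest entries of $z_i$ have magnitude at least $1/\sqrt k$. Their indices therefore lie in $\operatorname{supp}z_j$, whether or not they belong to $C$. So all $k+2$ supports share $q+1$ indices, and the union of any three has size at most $3k-2(q+1)\le2k$. ∎

*Proof of Thm. 3.* Let $H=\lceil2\cdot10^5\kappa^4k^5\rceil$. For each $S\in\mathcal H$, write $e_1,\dots,e_k$ for the coordinate vectors of $\mathbb R^S$, and put $p_{t,\ell}=\sum_{j\le\ell}t^{j-1}e_j$. Use the codes
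$$p_{t,\ell-1}+he_\ell,\qquad1\le t\le k^2,\quad2\le\ell\le k,\quad1\le h\le H.$$
There are at most $mk^3H$ codes in all.

By Lem. 8, each plane $\operatorname{Span}\{Ap_{t,\ell-1},Ae_\ell\}$ lies in the span of at most $k$ columns of $B$. Every vector in such a plane thus has a $k$-sparse code in $B$. This code is unique by the spark condition, and it depends linearly on the vector within the plane.

Let $\zeta_j$ be the code of $Ae_j$. By induction on $\ell$, the code of $Ap_{t,\ell}$ is $\sum_{j\le\ell}t^{j-1}\zeta_j$. In particular, $\sum_{j\le k}t^{j-1}\zeta_j$ is $k$-sparse for $t=1,\dots,k^2$.

Let $T_S=\bigcup_j\operatorname{supp}\zeta_j$. At each index of $T_S$, this sum is a nonzero polynomial in $t$ of degree less than $k$. It is therefore nonzero for at least $k^2-k+1$ values of $t$. Hence
$$|T_S|(k^2-k+1)\le k^3<(k+1)(k^2-k+1),$$
and so $|T_S|\le k$. Since $\mathcal A_S\subseteq\mathcal B_{T_S}$ for every $S\in\mathcal H$, Lem. 2 with $\eta=0$ completes the proof. ∎
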